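# RESOLUTION LIMITS OF RANK-LIMITED BLOCK-WISE TUCKER APPROXIMATION IN HYPERSPECTRAL SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupled Tucker algorithm of Prévost, Chainais and Boyer needs spatial ranks no larger than the dimensions of the hyperspectral image, and it splits the images into blocks to weaken this requirement. We study how much splitting can achieve, allowing any partition into rectangles and any reconstruction that obeys the rank limit on each of them. Let the hyperspectral image have $N\times N$ pixels and let $d$ be the downsampling ratio. For a single diagonal edge, the least squared error is bounded for $d=2$, has order $\ln N$ for $d=3$, and lies between two explicit positive powers of $N$ for each $d\ge4$. Both exponents equal $1-(1+o(1))/(d\ln2)$ for large $d$. We also treat piecewise constant scenes whose edges are piecewise smooth, cusp-free and not all axis-parallel. With at least two multispectral bands and $d\gg\ln N$, the least error is asymptotic to $d^2N/\ln N$ times an explicit entropy of the edge directions.

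## 1. INTRODUCTION

Hyperspectral super-resolution (HSR) merges a spatially coarse hyperspectral image (HSI) with a spectrally coarse multispectral image (MSI). The target is a super-resolution image (SRI) that is fine in both respects.

Tensor methods come with recovery guarantees for this task. They were first based on the canonical polyadic model [1], with a block-wise variant in [2]. The Tucker-based algorithm SCOTT and its recovery conditions appeared in [3]. Prévost, Chainais and Boyer [4] then proposed to compute each Tucker factor from both observations. The price is that the spatial ranks must not exceed the size of the HSI. The algebraic method of [5], which handles changes between the two images, has the same limit.

To relax this limit, the images are split into blocks in [4]. However, a smaller block also has a smaller rank allowance, so the net benefit is unclear. The guarantees of [3, 4, 5] assume that the scene already has the required ranks. Oblique edges are known to have high rank [6], and multiscale partitions are known to compress triangular matrices [7]. We know of no bound on the best partition when ranks are tied to block sizes.

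In this paper, we bound the error of every method that obeys the block-wise rank limit. For a diagonal edge, we find two thresholds on the ratio $d$. Grids can keep the error bounded only for $d=2$, the ratio used in the HSI-MSI experiments of [4]. Arbitrary rectangular partitions can keep it subpolynomial only for $d\le3$.

For piecewise constant scenes with regular, cusp-free edges that are oblique somewhere, we prove a polynomial lower bound at every sufficiently large ratio. When $d\gg\ln N$ and the MSI has at least two bands, we obtain the optimal error with its exact constant. In that regime, the best partition gains at most a logarithmic factor over replicating coarse pixel averages.

Section 2 defines the problem and gives two lemmas. Section 3 treats the diagonal edge, and Section 4 treats general scenes.

**Notation.** Tensor notation follows [4]; in particular, $\bullet_p$ is the mode-$p$ product. The length of an interval $A$ is $|A|$, and $z_+=\max(z,0)$. The $n\times n$ matrix $\mathbf T_n$ has entries $1$ for $i\ge j$ and $0$ otherwise. Intervals or rectangles are called disjoint when their interiors are.

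## 2. BLOCK-WISE HYPERSPECTRAL SUPER-RESOLUTION

### 2.1. Problem statement

Let $N,d\ge2$ be integers. The SRI $\mathcal Y\in\mathbb R^{dN\times dN\times K}$ is observed through possibly noisy versions of

$$\mathcal Y_H=\mathcal Y\bullet_1\mathbf P_1\bullet_2\mathbf P_2\in\mathbb R^{N\times N\times K},\qquad \mathcal Y_M=\mathcal Y\bullet_3\mathbf P_3\in\mathbb R^{dN\times dN\times K_M}.$$

Lengths are measured in HSI pixels, so the image domain is $[0,N]^2$. A *splitting* is a partition of this square into *blocks* $Q=A\times B$ with integer corners. It is a *grid* if it is the product of two partitions of $[0,N]$, uniform or not. We write $s_Q=\min(|A|,|B|)$.

A tensor $\widehat{\mathcal Y}$ is *admissible* if, for some splitting, its subtensor on every block has multilinear ranks

$$(R_1,R_2,R_3)\le(|A|,|B|,K_M).\tag{1}$$

We study

$$\operatorname{err}(\mathcal Y)=\min_{\widehat{\mathcal Y}\text{ admissible}}\|\mathcal Y-\widehat{\mathcal Y}\|_F^2,$$

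and the same minimum over grids, denoted $\operatorname{err}_{\rm grid}(\mathcal Y)$.

### 2.2. Existing algorithms and the rank limit

Every output of Algorithms 1 and 2 of [4] is admissible for a grid. Our lower bounds therefore apply to these algorithms and to any modification that keeps (1). They hold for all degradation matrices and all noise, even if the splitting is chosen with knowledge of $\mathcal Y$. Our upper bounds exhibit admissible approximations; they are not guarantees for a particular estimator.

The lower bounds use only one consequence of (1). For any vector $\mathbf w$, the scalar image $\widehat{\mathcal Y}\bullet_3\mathbf w^{\mathsf T}$ has rank at most $s_Q$ on $Q$.

### 2.3. Proposed approach

The first lemma gives the error within one block. It follows from classical singular value formulas.

**Lemma 2.1.** *Let $r\ge1$.*

*(a) The squared Frobenius distance from $\mathbf T_n$ to the matrices of rank at most $r$ is at least $\frac14(n-r)_+$, and at least $\frac{2n(n-r)}{3\pi^2r}$.*

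*(b) Let $0<m\le\phi'\le m'$ on an interval of length $\ell$. On the bounding box of the graph of $\phi$, the squared $L^2$ distance from the indicator of either side of the graph to the functions of rank at most $r$ lies between*

$$\frac{m\ell^2}{\pi^2(r+1/2)}\quad\text{and}\quad\frac{m'\ell^2}{\pi^2r}.$$

*Proof.* Each distance is a tail sum of squared singular values. Those of $\mathbf T_n$ are

$$\sigma_k=\Big(2\sin\frac{(2k-1)\pi}{4n+2}\Big)^{-1}\ge\max\Big(\frac12,\frac{n+1/2}{\pi(k-1/2)}\Big).$$

Since $(k-\frac12)^{-2}\ge(k-\frac12)^{-1}-(k+\frac12)^{-1}$, the tail for $n\ge r$ is at least $\frac{(n+1/2)(n-r)}{\pi^2(r+1/2)}$. This proves (a).

For (b), the substitution $y=\phi(z)$ preserves rank and multiplies the measure by a factor in $[m,m']$. It turns the indicator into the Volterra kernel, with singular values $\ell/(\pi(k-\frac12))$. Finally, $\sum_{k>r}(k-\frac12)^{-2}$ lies between $1/(r+\frac12)$ and $1/r$. □

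The second lemma handles all splittings at once. Let $\psi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. For $Q=A\times B=[x_0,x_1]\times[y_0,y_1]$, define

$$\Phi(Q)=\psi(|x_1-y_0|)+\psi(|x_0-y_1|)-\psi(|x_1-y_1|)-\psi(|x_0-y_0|).$$

We call $A\cap B$ the *trace* of $Q$ on the diagonal, and write $\ell_Q$ for its length.

**Lemma 2.2.** *(a) Every finite partition of $[0,n]^2$ into rectangles satisfies $\sum_Q\Phi(Q)=2\psi(n)$.*

*(b) We have $\Phi(Q)\le2\psi(\ell_Q)$.*

*(c) If $\ell=\ell_Q>0$, $|A|\ge\ell+u$ and $|B|\ge\ell+v$ with $u,v>0$, then*

$$\Phi(Q)\le D(\ell,u,v):=\psi(\ell)+\psi(\ell+u+v)-\psi(u)-\psi(v).$$

*Proof.* Since $\Phi$ is a mixed difference, it is additive over grids. By refinement it is additive over all rectangular partitions, which gives (a).

If $A$ and $B$ are disjoint and at distance $z$, concavity gives

$$\Phi(Q)=\psi(z+|A|+|B|)+\psi(z)-\psi(z+|A|)-\psi(z+|B|)\le0.$$

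By additivity, shrinking a rectangle while keeping its trace $[t,t+\ell]$ can therefore only increase $\Phi$. Shrinking it to $[t,t+\ell]^2$ gives (b).

In (c), neither of $A,B$ contains the other. Hence $Q$ contains $[t-u,t+\ell]\times[t,t+\ell+v]$ or $[t,t+\ell+u]\times[t-v,t+\ell]$. Both have $\Phi=D(\ell,u,v)$. □

## 3. APPROXIMATION OF A DIAGONAL EDGE

Throughout this section, $\mathcal Y_{ijk}=(\mathbf T_{dN})_{ij}w_k$ for a unit vector $\mathbf w$. Replacing $\mathcal Y$ by its average on each HSI pixel gives a squared error of at most $d^2N/4$.

If $\mathbf P_3\mathbf w\ne0$ and $\mathcal Y_H\ne0$, the noiseless data determine this scene: the HSI gives the direction of $\mathbf w$, and the MSI gives the rest. The errors below are thus caused by (1) alone.

A block with $\ell_Q=0$ is spatially constant. Otherwise, its scalar image contains $\mathbf T_{d\ell_Q}$ and has exactly $d\ell_Q$ distinct nonzero rows, so it has rank $d\ell_Q$. We call the block *exact* if

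$$\delta_Q:=(d\ell_Q-s_Q)_+$$

vanishes. Exact blocks need no error. By Lemma 2.1(a), the error of any splitting is at least

$$\tfrac14\sum_Q\delta_Q.\tag{2}$$

### 3.1. Grids

**Theorem 3.1.** *For the diagonal edge, $\operatorname{err}_{\rm grid}(\mathcal Y)\le2$ if $d=2$. If $d\ge3$, then*

$$\operatorname{err}_{\rm grid}(\mathcal Y)\ge\frac{d(d-2)}{3\pi^2}N.$$

*Proof.* For $d=2$, cut at even abscissae and odd ordinates. All blocks along the diagonal have $\ell_Q=1$, and all but the first and last have $s_Q=2$. Each of these two becomes rank one after changing a single entry by $1$.

Now follow the diagonal through any grid. Each block entered starts a new interval of one of the two partitions, and that interval has length at least $s_Q$. Hence $\sum_{\ell_Q>0}s_Q\le2N$, while $\sum\ell_Q=N$. By Lemma 2.1(a) and the Cauchy–Schwarz inequality, the error is at least

$$\frac2{3\pi^2}\sum_{\ell_Q>0}\Big(\frac{d^2\ell_Q^2}{s_Q}-d\ell_Q\Big)\ge\frac2{3\pi^2}\Big(\frac{d^2N}2-dN\Big).\qquad\square$$

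### 3.2. Arbitrary splittings

For $d\ge4$, define $\alpha_d\in(0,1)$ and $\beta_d$ by

$$1+(2d-1)^{\alpha_d}=2(d-1)^{\alpha_d},\qquad \beta_d=\frac{\ln2}{\ln\frac{2d-2}{d-2}}.\tag{3}$$

**Theorem 3.2.** *Consider the diagonal edge. If $d=3$, then*

$$\tfrac1{11}\ln N\le\operatorname{err}(\mathcal Y)\le C\ln N$$

*for an absolute constant $C$. If $d\ge4$, then $\alpha_d$ exists and is unique, and*

$$\tfrac14N^{\alpha_d}\le\operatorname{err}(\mathcal Y)\le C_dN^{\beta_d}$$

*with $C_d$ depending only on $d$. As $d\to\infty$, both $1-\alpha_d$ and $1-\beta_d$ are asymptotic to $1/(d\ln2)$.*

For $d=4,8,16$, the interval $[\alpha_d,\beta_d]$ is contained in $[0.26,0.64]$, $[0.74,0.82]$ and $[0.89,0.91]$, respectively.

*Proof.* Put $\tau=d-1$.

*Step 1: the exponents.* The equation for $\alpha_d$ reads $\gamma(\alpha):=\tau^{-\alpha}+(2+1/\tau)^\alpha-2=0$. The function $\gamma$ is strictly convex, with

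$$\gamma(0)=0,\qquad\gamma(1)=2/\tau,\qquad\gamma'(0)=\ln\frac{2\tau+1}{\tau^2}.$$

It therefore has a root in $(0,1)$, necessarily unique, exactly when $\tau>1+\sqrt2$. For fixed $c$, we have $\gamma(1-c/\tau)=(2-2c\ln2+o(1))/\tau$. This gives the asymptotics of $\alpha_d$. Those of $\beta_d$ are immediate.

*Step 2: lower bound for $d\ge4$.* Take $\psi(z)=z^{\alpha_d}$, so that $D(\ell,\tau\ell,\tau\ell)=0$ by (3). Lemma 2.2 gives $\Phi(Q)\le0$ on exact blocks.

On any other block, put $u=s_Q-\ell_Q$, so that $0\le u<\tau\ell_Q$. Use Lemma 2.2(c), or (b) if $u=0$. Since $\psi$ is increasing and $1$-Lipschitz on the integers,

$$\Phi(Q)\le D(\ell_Q,u,u)\le D(\ell_Q,\tau\ell_Q,\tau\ell_Q)+2\big(\psi(\tau\ell_Q)-\psi(u)\big)\le2\delta_Q.$$

Summation gives $N^{\alpha_d}\le\sum\delta_Q$, and (2) applies.

*Step 3: signed intervals.* For an integer interval $G=[t,t+\ell]$, let

$$Q^+(G)=[t-\tau\ell,t+\ell]\times[t,t+d\ell],$$

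and let $Q^-(G)$ be its reflection in the diagonal. Both squares are exact. Conversely, by the proof of Lemma 2.2(c), every exact block with trace $G$ contains one of them.

Let $G,G'$ be disjoint. Comparing coordinates shows that their squares of opposite signs are always disjoint. Their squares of equal sign are disjoint if and only if

$$\operatorname{dist}(G,G')\ge\tau\min(|G|,|G'|).\tag{4}$$

*Step 4: lower bound for $d=3$.* Order the blocks with $\ell_Q>0$ along the diagonal, and consider a maximal run of exact ones. By (4), their signs alternate, and any three consecutive lengths satisfy $\ell_k\ge2\min(\ell_{k-1},\ell_{k+1})$.

Let $[x,x+\ell]$ be a longest trace of the run. Beyond its immediate neighbours, the lengths at least halve at each step away from it. Since the squares lie in the image, $\ell\le x/2$, and the left neighbour has length at most $x/3$. The run is therefore contained in $[x/3,5x/2]$. The function $t\mapsto\ln(1+t)$ increases by at most $\ln7.5$ across it.

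An inexact block with trace $[t,t+\ell]$ satisfies $t\ge s_Q-\ell=2\ell-\delta_Q$, with $\delta_Q\ge1$. The increase across it is at most $\ell/(1+t)\le\delta_Q/2$.

The first block is inexact, so there are at most $\sum\delta_Q$ runs. Hence $\ln N\le(\ln7.5+\frac12)\sum\delta_Q$, and (2) gives the claim.

*Step 5: upper bounds.* It suffices to place disjoint signed intervals that satisfy (4) for each sign and whose squares lie in the image. The rest of the image is split into single pixels. Each uncovered unit of the diagonal then costs at most $d^2$.

Start at position $e=3\tau$. While $\min(e,N-e)\ge3\tau$, do the following.

1. Let $\ell$ be the largest power of $3$ with $3\tau\ell\le\min(e,N-e)$.
2. Except in the first round, leave a *hole* of length $(\tau-1)\min(\ell,\ell')$, where $\ell'$ is the previous value of $\ell$.
3. Place a $+$ interval and then a $-$ interval, both of length $\ell$. Move $e$ to the end of the second.

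The squares fit in the image because $(2\tau+1)\ell\le\min(e,N-e)$. Consecutive rounds satisfy (4). So do all other pairs, because the sequence of lengths is unimodal. Each power of $3$ is used $O(\tau)$ times, and a length $O(\tau)$ remains at the two ends. A hole of length $g$ is flanked by intervals of opposite signs, each of length at least $g/(\tau-1)$.

*Case $d=3$.* In a hole of length $g=3^j>1$, cover each outer third by an interval whose sign is opposite to that of the adjacent flank. Within distance $2g/3$ of a new interval there is no other interval of its sign and no end of $[0,N]$. The middle third is a hole of the same kind, so we repeat until one unit remains. There are $O(\ln N)$ initial holes, which proves the bound.

*Case $d\ge4$.* Take a hole of length $g\ge2\tau$ and put $\ell=\lfloor g/(2\tau)\rfloor$. Its flanks are $-$ on the left and $+$ on the right, with lengths at least $\ell$. Place adjacent $+$ and $-$ intervals of length $\ell$ as centrally as possible. The two new holes have lengths between $(\tau-1)\ell$ and $\rho g+\frac32$, where $\rho=(\tau-1)/(2\tau)$. Each new interval therefore has clearance $\tau\ell$ on both sides, and the new holes inherit the property of the flanks.

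After at most $\lceil\log_{1/\rho}g\rceil$ rounds, at most $2g^{\beta_d}$ holes remain, each shorter than $2\tau$. Summing over the initial holes gives a geometric series of order $N^{\beta_d}$. □

**Remark 3.3.** Condition (4) is Newhouse's thickness condition [8]. The uncovered part of the diagonal is an intersection of two sets of thickness at least $d-1$. The thresholds $1$ and $1+\sqrt2$ for such intersections are classical [8, 9, 10, 11], and quantitative versions appear in [12, 13]. Step 4 is in the spirit of Newhouse's gap lemma. Our contribution here is the reduction from rank-limited splittings and the explicit error bounds; the cited results are not used in the proofs.

## 4. APPROXIMATION OF PIECEWISE CONSTANT SCENES

Let $\Gamma\subset[0,1]^2$ be a finite union of compact, simple, regular $C^2$ arcs. The arcs may meet each other or the frame only at their end points, and only at nonzero angles. A *scene* is a function $f:[0,1]^2\to\mathbb R^K$ that is constant on each component of the complement of $\Gamma$, and takes one of the adjacent values on $\Gamma$. Its jump across an arc is denoted by $\Delta$.

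We set $f_N=f(\cdot/N)$ and obtain $\mathcal Y$ by sampling $f_N$ at the centres of the fine pixels. Define

$$h(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b=\int_0^a\!\!\int_0^b\frac{dx\,dy}{x+y}.$$

This function is symmetric, nondecreasing and homogeneous of degree one, and $h(p,1-p)$ is the binary entropy. With $\nu$ the unit normal and $\sigma$ the arc length, put

$$\mathcal P(f)=\int_\Gamma\|\Delta\|^2\,h(|\nu_1|,|\nu_2|)\,d\sigma.$$

Thus $\mathcal P(f)>0$ exactly when some edge with a nonzero jump is not axis-parallel. Constants below may depend on $f$.

**Windows.** Consider a subarc with $\Delta\ne0$ that is, after a reflection, the graph of a function $\phi$ with $0<m\le\phi'\le m'$. Its bounding box is a *window* if it contains no other part of $\Gamma$. After dilation by $N$, the window has width $n$ proportional to $N$.

Up to a translation, the map $(x,y)\mapsto(x,\phi^{-1}(y))$ sends the window to $[0,n]^2$ and the subarc to the diagonal. Let $\widetilde Q$ be the image of the part of a block $Q$ inside the window. In this section, $\ell_Q$ is the length of the trace of $\widetilde Q$, and sums run over blocks with $\ell_Q>0$. Lemma 2.2 gives

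$$2\psi(n)\le\sum_Q\Phi(\widetilde Q).\tag{5}$$

Call $Q$ *truncated* if its intersection with the window has a side shorter than $s_Q$. In that case its part of the subarc lies within $O(s_Q)$ of an end. Otherwise, the sides of $\widetilde Q$ are at least $s_Q$ and $s_Q/m'$.

Each block in (5) contains a square of side $s_Q$ that meets its part of the subarc. These squares are disjoint, so comparing areas shows that, for $1\le S\le N$,

$$O(N/S)\text{ blocks in (5) have }S\le s_Q<2S,\text{ and }O(1)\text{ of them are truncated.}\tag{6}$$

Summing (6) over dyadic scales gives a logarithmic bound on total side length, of the kind known in packing theory [14].

### 4.1. Fixed downsampling ratio

**Theorem 4.1.** *Let $f$ be a scene with $\mathcal P(f)>0$. There are constants $c,C>0$ such that, for all $d\ge C$ and all $N$,*

$$\operatorname{err}(\mathcal Y)\ge cN^{1-C/d}.$$

*Proof.* Fix a window. In straightened coordinates, the sample abscissae and ordinates both have spacing $O(1/d)$. A trace of length $\ell_Q$ therefore contains $\kappa\ge c_1d\ell_Q-1$ strictly interlaced pairs of them, for some constant $c_1\in(0,1]$.

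Project the spectra on $\Delta/\|\Delta\|$. The corresponding submatrix is a constant plus $\|\Delta\|\mathbf T_\kappa$. By Lemma 2.1(a), the error on $Q$ is at least

$$\tfrac14\|\Delta\|^2(\kappa-s_Q-1)\ge\tfrac14\|\Delta\|^2(c_1d\ell_Q-3s_Q).$$

Let $d'=\lfloor c_1d/(6\max(1,m'))\rfloor$, $\alpha=\alpha_{d'}$ and $\psi(z)=z^\alpha$. For large $d$, Theorem 3.2 gives $\alpha\ge\max(\frac12,1-C/d)$. There are three kinds of blocks.

- If $c_1d\ell_Q\ge6s_Q$, then $\Phi(\widetilde Q)\le2\ell_Q^\alpha\le2d\ell_Q$. This is at most a constant times the error on $Q$.
- Any other block that is not truncated has both sides of $\widetilde Q$ at least $d'\ell_Q$. Hence $\Phi(\widetilde Q)\le0$ by Lemma 2.2(c) and (3).
- The remaining blocks are truncated and have $\ell_Q=O(s_Q/d)$. By (6), they contribute $O((N/d)^\alpha)$ in total.

For large $d$, the last contribution is at most $n^\alpha$. The result follows from (5). □

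### 4.2. Exact asymptotics

Admissibility extends to functions on $[0,N]^2$. On each block, the function must lie in a tensor product of subspaces of $L^2(A)$, $L^2(B)$ and $\mathbb R^K$ whose dimensions obey (1). Let $\operatorname{err}_\infty(f_N)$ be the squared $L^2$ distance from $f_N$ to these functions. For every $d$, it bounds from below the error of an admissible tensor, viewed as a step function, against the continuous scene.

**Theorem 4.2.** *Let $f$ be a scene with $\mathcal P(f)>0$, and let $K_M\ge2$. As $N\to\infty$,*

$$\operatorname{err}_\infty(f_N)\sim\frac{2\,\mathcal P(f)}{\pi^2}\,\frac N{\ln N}.$$

*If also $d/\ln N\to\infty$, then*

$$\operatorname{err}(\mathcal Y)\sim\frac{2\,\mathcal P(f)}{\pi^2}\,\frac{d^2N}{\ln N}.$$

For comparison, replacing $\mathcal Y$ by its average on each HSI pixel costs $O(d^2N)$.

*Proof.* Averaging over fine pixels preserves admissibility, fixes $\mathcal Y$ and is an $L^2$ contraction. Therefore

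$$\Big|d^{-1}\sqrt{\operatorname{err}(\mathcal Y)}-\sqrt{\operatorname{err}_\infty(f_N)}\Big|\le\|\mathcal Y-f_N\|_{L^2}=O\big(\sqrt{N/d}\big),$$

and the second statement follows from the first. Put $\Lambda=\ln N$ and fix $\eta>0$. All estimates below are uniform over splittings and blocks, for fixed $f$, $\eta$ and windows.

*Step 1: lower bound.* Take a window with $m'\le(1+\eta)m$, and set

$$Z=\sum_Q\frac{\ell_Q^2}{s_Q+2},\qquad h_1=h(1,1/m').$$

Project the spectra on $\Delta/\|\Delta\|$, subtract a constant, and apply Lemma 2.1(b) with $r=s_Q+1$. The error in the window is at least $\|\Delta\|^2mZ/\pi^2$. We claim that

$$Z\ge(1-o(1))\frac{2nh_1}{(1+\eta)\Lambda}.\tag{7}$$

In proving this we may assume that $Z=O(N/\Lambda)$. Choose

$$F(z)=\frac1{\eta\Lambda+\ln(1+z)},\qquad\psi(z)=\int_0^zF.$$

First consider the blocks that are truncated or have $s_Q<\Lambda^2$. By (6), they satisfy $\sum(s_Q+2)=O(N\ln\Lambda)$. By Cauchy–Schwarz, their traces have total length $o(N)$. Since $\Phi(\widetilde Q)\le2\ell_Q/(\eta\Lambda)$, they contribute at most $o(N/\Lambda)$ to (5).

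For any other block, write $s=s_Q$ and $\ell=\ell_Q$. We show that

$$\Phi(\widetilde Q)\le(1+o(1))\frac{\ell^2}{h_1s}.\tag{8}$$

If $\ell>s/\sqrt\Lambda$, this follows from $\Phi(\widetilde Q)\le2\ell/(\eta\Lambda)$.

Otherwise, apply Lemma 2.2(c) with $u=s-\ell\sim s$ and $v=s/m'-\ell\sim s/m'$. Here $F(s)$ has order $1/\Lambda$, and $F\sim F(s)$ on $[s/\Lambda^2,u+v]$. Hence

$$\psi(u)+\psi(v)-\psi(u+v)=\int_0^u\!\!\int_0^v\frac{F(x+y)^2}{1+x+y}\,dx\,dy\ge(1-o(1))h_1sF(s)^2,$$

$$\psi(\ell)\le F(0)\frac s{\Lambda^2}+\ell F\Big(\frac s{\Lambda^2}\Big)=o\big(sF(s)^2\big)+(1+o(1))\ell F(s).$$

By concavity, $\psi(\ell+u+v)\le\psi(\ell)+\psi(u+v)$. Thus

$$\Phi(\widetilde Q)\le(2+o(1))\ell F(s)-(1-o(1))h_1sF(s)^2.$$

Maximizing this quadratic in $F(s)$ gives (8). Now (5) and $\psi(n)\ge nF(n)$ give (7).

By homogeneity and monotonicity, $mh_1\ge h(1,\phi')/(1+\eta)$. The error in the window is therefore at least

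$$\frac{2-o(1)}{\pi^2(1+\eta)^2\Lambda}\,\|\Delta\|^2\int h(1,\phi')\,dx.$$

Note that $h(1,\phi')\,dx=h(|\nu_1|,|\nu_2|)\,d\sigma$, which vanishes where the tangent is axis-parallel. By finely subdividing compact oblique subarcs, we obtain finitely many disjoint windows that carry all but $\eta$ of $\mathcal P(f)$. Summing over them, and letting $N\to\infty$ and then $\eta\to0$, proves the lower bound.

*Step 2: localization of the upper bound.* Cut the dilated arcs into *pieces* with lengths of order $N/\Lambda^3$. The *core* of a piece is obtained by removing length $N/\Lambda^5$ at both ends. The cores miss a total length $O(N/\Lambda^2)$.

Since there are no cusps, each core is at distance at least $cN/\Lambda^5$ from the frame and from the other pieces. We build blocks within $O(N/\Lambda^6)$ of each core, so different pieces do not interact. All remaining pixels become single blocks with constant approximations. Such a pixel costs $O(1)$ if an edge crosses it, and nothing otherwise.

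After exchanging the axes if needed, a piece is the graph of a function $\phi$ with $m=\min|\phi'|\le1$, and $\phi'$ varies by $O(\Lambda^{-3})$.

Suppose that $m<\Lambda^{-2}$. Cover the core by one $1\times2$ block in each unit column, and replace the edge in each block by a horizontal segment. The resulting ranks are at most $(1,2,2)$. All such pieces together cost $O(N/\Lambda^2)$.

For the other pieces, we may assume $\Lambda^{-2}\le m\le\phi'\le(1+o(1))m$. Put

$$p=\frac m{1+m},\quad h_0=h(p,1-p),\quad S=\frac N{\Lambda^6},\quad t_0=\Lambda^{1/3},\quad t_1=\ln S.$$

*Step 3: two random patterns.* Divide the $x$-axis into *cells* of length $S$. The *level* of a cell of length $g$ is $t=\ln g$. Recursively cut each cell of level $t>t_0$ into a left cell, a *gap* and a right cell, of lengths

$$p(1-\epsilon)g,\qquad\epsilon g,\qquad(1-p)(1-\epsilon)g,\qquad\text{where }\epsilon=(1+\eta)h_0/t.$$

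This is the $+$ pattern. The $-$ pattern is its mirror image. Shift the two patterns independently and uniformly in $[0,S]$.

The level drops by $O(\ln\Lambda)=o(t)$ from a cell to either child. The average drop, with weights $p$ and $1-p$, is $h_0-\ln(1-\epsilon)=(1+o(1))h_0$. For large $N$, the lengths $g_1,g_2$ of the children therefore satisfy

$$\frac{g_1}{\ln g_1}+\frac{g_2}{\ln g_2}=\frac gt(1-\epsilon)\Big(1+(1+o(1))\frac{h_0}t\Big)\le\frac g{\ln g}.$$

Iterating this inequality shows that, for $t\in[t_0,t_1]$, the maximal cells of level at most $t$ occupy at most a fraction $t/t_1$ of each period.

Let $\theta^\pm(x)$ be the level of the smallest cell of the $\pm$ pattern that contains $x$, and let $\theta=\max(\theta^+,\theta^-)$. By independence, $\Pr(\theta(x)\le t)\le(t/t_1)^2$ on $[t_0,t_1]$. Consequently,

$$\Pr(\theta\le t_0)=O(\Lambda^{-4/3}),\qquad\mathbb E\Big[\frac{\mathbf 1_{\theta>t_0}}\theta\Big]\le\frac1{t_1}+\int_{t_0}^{t_1}\frac{\Pr(\theta\le t)}{t^2}\,dt\le\frac2{t_1}.\tag{9}$$

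*Step 4: the blocks.* Assign each $x$ with $\theta(x)>t_0$ to the longest gap that contains it, breaking ties in favour of $+$. Gap length increases with the level, so this gap comes from a cell of level $\theta(x)$. A gap loses points only to intervals at least as long as itself. Its assigned points thus form an interval $G=[a',b']$, possibly empty.

Keep the intervals $G$ that meet the projection of the core. If the gap was cut from the cell $[a,b]$, take the rectangle

$$[a,b']\times[\phi(a'),\phi(b)]\ \text{ for sign }+,\qquad[a',b]\times[\phi(a),\phi(b')]\ \text{ for sign }-.$$

In straightened coordinates, this rectangle has trace $G$, lies in $[a,b]^2$, and avoids the squares of the two child cells. Rectangles of equal sign are therefore disjoint. Rectangles of opposite signs are separated in one coordinate, because their traces are disjoint. Both sides of the rectangle are at least $p(1-\epsilon)g$, since $m(1-p)=p$.

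Shrink each rectangle to integer corners. Since $pg\ge e^{t_0}/(2\Lambda^2)\to\infty$, its shorter side is $s\ge(1-o(1))pg$. Shrinking uncovers an edge length $O(1/m)=O(\Lambda^2)$ per block. Every gap has length at least $ce^{t_0}/\Lambda^3$, so there are $O(N\Lambda^3e^{-t_0})$ such blocks in total. Together with (9), this shows that the uncovered edges have expected length $o(N/\Lambda)$ and $o(N/\Lambda)$ components. The single pixels thus cost $o(N/\Lambda)$ in expectation.

In each block, the edge cuts off at most one corner. So $f_N$ is a constant plus $\pm\Delta$ times the indicator of that corner. Lemma 2.1(b) with $r=s-1$ gives an approximation with ranks at most $(s,s,2)$. Since $|G|\le\epsilon g$ and $mh_0/p=h(1,m)$, its error is at most

$$(1+o(1))\|\Delta\|^2\frac{m|G|^2}{\pi^2pg}\le(1+\eta+o(1))\frac{\|\Delta\|^2h(1,m)}{\pi^2}\int_G\frac{dx}{\theta(x)}.$$

Sum over blocks and pieces, and use (9), $t_1\sim\Lambda$ and $h(1,m)\le h(1,\phi')$. The expected total error is at most

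$$(1+\eta+o(1))\frac{2\,\mathcal P(f)}{\pi^2}\frac N\Lambda.$$

Some choice of shifts does at least as well. Letting $\eta\to0$ ends the proof. □

## 5. CONCLUSION

We quantified how far block splitting can relax the rank limit of [4]. On a diagonal edge, the error of the best splitting is bounded at ratio $2$, logarithmic at ratio $3$ and polynomial from ratio $4$ on. For the scenes of Section 4 with an oblique edge, two multispectral bands and $d\gg\ln N$, we found the optimal error including its constant. In that regime, gaining more than a logarithmic factor over pixel replication requires leaving the model (1). SCOTT, for instance, needs no such spatial limit when the spectral factor keeps its rank after degradation [3]. For a fixed $d\ge4$, the exact exponent for the diagonal edge remains open between $\alpha_d$ and $\beta_d$.
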